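# When is a Zero-Sum Game Learnable from Samples?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a zero-sum game whose payoffs are expectations over an unknown distribution can be solved from an i.i.d. sample. The standard guarantee requires uniform convergence over all pairs of actions. We show that it is enough to control classes in which only one player's action varies. Suppose the learner's class against each fixed opponent action has VC dimension at most $d$, and the opponent's class against the benchmark has VC dimension at most $k$. Then averaging pessimistic solutions over half-samples has excess worst-case risk $O(\sqrt{(d+k)/n})$, even if the joint class has infinite VC dimension. This rate is minimax optimal, as is the faster rate we obtain in the realizable case. For transformation-invariant learning, it follows that improper learners need not pay for the VC dimension of the composed class, a possibility left open by the lower bound of Montasser, Shao and Abbe. We also determine the price of a deterministic predictor in that problem. The best approximation factor is 1 for classes of finite Littlestone dimension and 2 for all other VC classes.

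## 1 Introduction

Many learning problems are games. A predictor may have to withstand the worst of many distribution shifts, a generator must fool every discriminator, and a strategy fitted to recorded scenarios must resist every reply. In each case the learner picks $h$, an opponent picks $g$, and the learner pays $\mathbb E_{z\sim D}\,\ell(h,g,z)$. The loss is known, but $D$ is seen only through a fixed sample.

Without an opponent, the sample complexity of classification is governed by the VC dimension. With an opponent, the usual analysis uses the *joint* class $\{\ell(h,g,\cdot)\}_{h,g}$. This class can be arbitrarily complex even when both players' best-response problems have VC dimension one.

The issue is explicit in transformation-invariant learning (Montasser et al., 2024), where the opponent applies a map $T\in\mathcal T$ to the test inputs. The known sample bound there is $O(\mathrm{vc}(\mathcal H\circ\mathcal T)/\epsilon^2)$, and proper learners cannot in general avoid the composed dimension. That lower bound leaves open whether other learners can. We study the general form of this problem:

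> *Is a zero-sum game statistically harder than its two best-response problems?*

The difficulty is the order of moves. An empirical minimax solution does well against any action fixed in advance. The opponent, however, chooses after seeing the solution, and can select the action against which it overfits.

Our starting point is an idea from offline reinforcement learning. Cui and Du (2022) showed that a dataset for a Markov game need only cover unilateral deviations from an equilibrium, and that pessimism exploits this without knowing the equilibrium. We transfer this principle from coverage to statistical complexity, and find that the answer to the question is no.

### 1.1 Main Contributions

- **Unilateral complexity suffices.** Our algorithm has excess risk $O(\sqrt{(d+k+\log(1/\delta))/n})$. Here $k$ is measured only at the benchmark and is not an input. The result needs no convexity or online learnability, and it extends to real-valued losses (Theorem 4.1).

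- **The rates are optimal.** The minimax excess risk is $\Theta(\sqrt{(d+k)/n})$. In the realizable case it is $\Theta(\frac{d+k}{n}\log\frac{n}{d+k})$ (Theorem 4.5).

- **Randomization is necessary.** Mixtures of at most $2^{d-1}$ hypotheses admit no sample bound in terms of $d$ and $k$ (Theorem 3.1). In transformation-invariant learning, deterministic predictors lose a factor of exactly 2 unless $\mathcal H$ has finite Littlestone dimension, in which case they lose no factor (Theorems 3.2 and 4.6).

**Main Techniques.** We solve a pessimistic game on every half of the sample and average the solutions. The analysis makes three comparisons, each with one player held fixed.

1. We compare the population with the held-out half. The learner's solution is fixed, because it never saw that half.
2. We compare the two halves. The opponent's action is fixed, because it replies to the average and does not know which split is drawn.
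3. We compare the training half with the population. By pessimism, this is needed only at the benchmark.

### 1.2 Related Work

**Generalization in minimax problems.** We know of three general approaches. The first is uniform convergence of the joint class, as in Montasser et al. (2024). For binary losses our bound is never worse than this, up to a constant, and can be smaller by an unbounded factor. The second runs no-regret dynamics on fresh samples (Freund and Schapire, 1999; Haghtalab et al., 2023). It requires finite action sets or bounded sequential complexity (Daskalakis and Golowich, 2022), which excludes even thresholds. The third uses stability or regularization under convexity or smoothness assumptions (Lei et al., 2021; Bassily et al., 2023). That literature distinguishes *weak* guarantees, against an opponent fixed before the sample, from *strong* ones. Ours are strong.

**Robust learning.** Montasser et al. (2019) showed that VC classes are adversarially robustly learnable, but only improperly. Their opponent perturbs each example separately, whereas ours chooses one action for the whole distribution. We recall that Montasser has more recently analyzed bagging in that per-example model, but we have not checked that work and do not use it. Filmus et al. (2026) study a related growth of VC dimension in strategic classification.

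**Subsampling.** Averaging over subsamples is due to Breiman (1996); see also Bühlmann and Yu (2002). Subsampling yields optimal PAC learners (Larsen, 2023) and protects against adaptive queries (Blanc, 2023). Our comparison of two halves is the permutation argument of Vapnik and Chervonenkis (1971). Our contribution is to apply the two steps of their symmetrization to different classes, one for each player.

## 2 Preliminaries

### 2.1 Statistical Zero-Sum Game

A game consists of action sets $\mathcal H,\mathcal G$ and a loss $\ell:\mathcal H\times\mathcal G\times\mathcal Z\to[0,1]$. It is *binary* if $\ell\in\{0,1\}$. We take the action sets to be countable to avoid measurability issues. No bound depends on their sizes.

Let $L(h,g)=\mathbb E_{z\sim D}\,\ell(h,g,z)$, extended bilinearly to the finitely supported distributions $\Delta(\mathcal H)$ and $\Delta(\mathcal G)$. The worst-case risk and the duality gap are
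$$W(\mu)=\sup_g L(\mu,g),\qquad \mathrm{Gap}(\mu,\nu)=W(\mu)-\inf_h L(h,\nu).$$
A learner receives $S=(z_1,\dots,z_n)\sim D^n$ and returns $\hat\mu\in\Delta(\mathcal H)$. It competes with a benchmark $\mu^*$, such as a minimax strategy. The benchmark may depend on $D$ but not on $S$.

The *row* of $h$ and the *column* of $g$ are the function classes
$$\mathcal F_h=\{\ell(h,g,\cdot):g\in\mathcal G\},\qquad \mathcal F^g=\{\ell(h,g,\cdot):h\in\mathcal H\}.$$

**Complexity Assumptions.** For binary games we compare two conditions. Throughout, $d,k\ge1$.

**Assumption 2.1** (Unilateral VC dimension). Every column has VC dimension at most $d$. The row of each $h\in\mathrm{supp}(\mu^*)$ has VC dimension at most $k$.

**Assumption 2.2** (Joint VC dimension). The class $\bigcup_h\mathcal F_h$ has finite VC dimension.

Assumption 2.2 implies Assumption 2.1, with $d$ and $k$ equal to any upper bound on the joint dimension. The games in Theorem 3.1 have fixed $d,k$ and arbitrarily large joint dimension.

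### 2.2 Transformation-Invariant Learning

A *transformation problem* is given by a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a family $\mathcal T$ of maps $\mathcal X\to\mathcal X$. It is the game
$$\ell(h,T,(x,y))=\mathbf 1[h(T(x))\ne y].$$
Each column has VC dimension at most $\mathrm{vc}(\mathcal H)$. The row of $h$ has VC dimension at most $\mathrm{vc}(h\circ\mathcal T)$, where $h\circ\mathcal T=\{h\circ T:T\in\mathcal T\}$. In this game $W$ is also defined for predictors outside $\mathcal H$, both deterministic and randomized.

**Notations.** For the upper bounds let $n=2m$, discarding one example if necessary. Let $\mathcal I$ be the set of $m$-subsets of $[n]$, which we call *splits*, and let $\mathbb E_I$ denote the uniform average over $\mathcal I$. We write $S_I=(z_i)_{i\in I}$, and $L_I$ for the empirical mean on $S_I$. The Rademacher complexity of a class $\mathcal F$ is
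$$R_m(\mathcal F)=\sup_{z_1,\dots,z_m}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_{i}\sigma_if(z_i).$$
For binary $\mathcal F$, let $\Pi(\mathcal F)$ be the largest number of patterns it induces on $n$ points.

We use four standard facts (see Boucheron et al., 2013).

- **(F1)** For an i.i.d. sample, $\mathbb E\sup_f(L-L_I)f$ and $\mathbb E\sup_f(L_I-L)f$ are at most $2R_m(\mathcal F)$.
- **(F2)** If $V$ is a function of $m$ independent variables, and changing one of them changes $V$ by at most $c$, then $\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2mc^2/8}$.
- **(F3)** If $\mathrm{vc}(\mathcal F)\le d$, then $R_m(\mathcal F)=O(\sqrt{d/m})$. If also $n\ge d$, then $\Pi(\mathcal F)\le(en/d)^d$.
- **(F4)** A subset of $\{0,1\}^n$ of VC dimension at most $d$ contains an $\epsilon$-cover, in normalized Hamming distance, of size at most $e(d+1)(2e/\epsilon)^d$ (Haussler, 1995).

## 3 Impossibility Results

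We first show that Assumption 2.1 does not suffice for a learner that returns a few hypotheses. The construction adapts the proper lower bounds of Montasser et al. (2019, 2024).

**Theorem 3.1.** For all $d$ and $n$ there is a transformation problem with $\mathrm{vc}(\mathcal H)\le d$ and $\mathrm{vc}(h\circ\mathcal T)\le1$ for all $h$, with the following property. Every learner that returns a mixture of at most $2^{d-1}$ members of $\mathcal H$ has $\mathbb EW(\hat\mu)\ge1/3$ for some $D$ with $\min_hW(h)=0$.

*Proof.* There is a hypothesis $h_E$ for each $2n$-subset $E\subset[4n]$. There is a map $T_g$ for each family $g$ of at most $2^{d-1}$ such subsets. The domain consists of the points $u\in[4n]$ and the pairs $(g,u)$. The map $T_g$ sends $u$ to $(g,u)$ and fixes all pairs. Set
$$h_E(u)=0,\qquad h_E(g,u)=\mathbf 1[E\in g]\,\mathbf 1[u\in E].$$
Each point is labeled 1 by at most $2^{d-1}$ hypotheses, so $\mathrm{vc}(\mathcal H)\le d$. Each class $h_E\circ\mathcal T$ has at most two members.

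Draw $E^*$ uniformly, and let $D$ be uniform on $[4n]\setminus E^*$ with label 0. Then $W(h_{E^*})=0$. Given $S$, the set $E^*$ is a uniform $2n$-subset of at least $3n$ unseen points. Hence each point lies in $E^*$ with conditional probability at most $2/3$. Taking $g$ to be the support of $\hat\mu$ gives
$$\mathbb EW(\hat\mu)\ge\mathbb E\sum_E\hat\mu(h_E)\frac{|E\setminus E^*|}{2n}\ge\frac13.\qquad\blacksquare$$

Allowing an arbitrary deterministic predictor does not remove the obstacle.

**Theorem 3.2.** Let $\mathcal H$ have infinite Littlestone dimension. For all $n$ and $\eta\in(0,1)$ there is a finite $\mathcal T$ with the following property. For every learner that returns a deterministic predictor $f$, there are $D$ and $h^*\in\mathcal H$ with
$$\mathrm{vc}(h^*\circ\mathcal T)\le2,\qquad W(h^*)\le\tfrac14,\qquad\mathbb EW(f)\ge\tfrac12-\eta.$$

*Proof.* Let $M=\lceil n/\eta\rceil$ and $U=n+\lceil M/\eta\rceil$. List the $M$-subsets of $[U]$ as $P_1,\dots,P_N$. A class of infinite Littlestone dimension contains arbitrarily long threshold families, by a theorem of Shelah (see Alon et al., 2019). So there are points $x_0,\dots,x_N$ and hypotheses $h_1,\dots,h_N$ with $h_j(x_i)=\mathbf 1[i\ge j]$.

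The domain is infinite, so we can choose $4U$ further points and name them $(u,y,w)\in[U]\times\{0,1\}^2$. Define $T_0(u,y,w)=x_{Ny}$. For $j\in[N]$, define
$$T_j(u,y,w)=\begin{cases}x_{Ny}&w=0,\\ x_{j-1+y}&w=1,\ u\in P_j,\\ x_{j-y}&w=1,\ u\notin P_j.\end{cases}$$
These maps fix all other points. Draw $j^*$ uniformly. Let $D$ be uniform on $P_{j^*}\times\{0,1\}^2$, with label $y$, and let $h^*=h_{j^*}$.

The hypothesis $h^*$ makes no error under $T_0$ or $T_{j^*}$. Under any other $T_j$ it is correct when $w=0$, and it predicts $\mathbf 1[j>j^*]$ when $w=1$. Thus $W(h^*)\le1/4$, and $h^*\circ\mathcal T$ has at most four members.

If $f(x_0)=1$ or $f(x_N)=0$, then $f$ has error at least $1/2$ under $T_0$. Otherwise, take the first $j$ with $f(x_{j-1})=0$ and $f(x_j)=1$. The error under $T_j$ is $\frac12(1-|P_j\cap P_{j^*}|/M)$. Given $S$ and $f$, each unseen $u$ lies in $P_{j^*}$ with probability at most $M/(U-n)\le\eta$. The expected overlap is therefore at most $n+\eta M\le2\eta M$. $\blacksquare$

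Finally, every learner must pay for both dimensions. The proof is in Appendix A.

**Theorem 3.3.** Let $s=d+k$ and $n\ge3s$.

(a) There is a transformation problem with $\mathrm{vc}(\mathcal H)\le d$ and $\mathrm{vc}(h\circ\mathcal T)\le k$ for all $h$, on which every learner has
$$\mathbb EW(\hat\mu)-\min_hW(h)\ge\tfrac1{102}\sqrt{s/n}$$
for some $D$. This holds even if $\hat\mu$ may be any randomized predictor.

(b) There is a binary game whose columns have dimension at most $d$ and whose rows have dimension at most $k$, on which every learner has $\mathbb EW(\hat\mu)\ge\frac{s}{40n}\log\frac ns$ for some $D$ with $\min_hW(h)=0$.

**Remark 3.4.** Two natural weakenings of Assumption 2.1 fail. First, $k$ cannot be measured only on the support of $D$. In the first game used for (b), the benchmark's whole row vanishes there. Second, it is not enough to bound the row and column through an equilibrium. Add an opponent action $g^*$ with zero loss to the second game used for (b). Then $(h^*,g^*)$ is an equilibrium whose row and column have dimension at most one, and the lower bound persists for arbitrarily large $d$.

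## 4 Sample-Efficient Algorithm under Unilateral Complexity

### 4.1 Hoeffding-type Algorithm with Half-Sample Averaging

Each action receives a penalty equal to a bound on the expected uniform deviation of its row:
$$b(h)=2R_m(\mathcal F_h),\qquad b(\mu)=\mathbb E_{h\sim\mu}b(h).$$
Any known upper bound on $b$ can be used in its place. The algorithm searches over a menu $\mathcal M$, which is either $\Delta(\mathcal H)$ or the pure strategies $\mathcal H$.

> **Algorithm 1: Pessimistic Half-Sample Averaging**
>
> **Input:** a sample $S$ of size $n=2m$ and a menu $\mathcal M$.
>
> 1. For each $I\in\mathcal I$, using only $S_I$, choose $\mu_I\in\mathcal M$ that minimizes $\sup_gL_I(\mu,g)+b(\mu)$ to within $1/n$.
> 2. Output $\hat\mu=\mathbb E_I\,\mu_I$.

To draw an action from $\hat\mu$, one draws a single split and solves one game with payoffs $L_I(h,g)+b(h)$. For $\mathcal J\subseteq\mathcal I$, let $\mu_{\mathcal J}$ be the average of $\mu_I$ over $I\in\mathcal J$. Thus $\hat\mu=\mu_{\mathcal I}$.

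**Theorem 4.1.** Fix any game, a benchmark $\mu^*\in\mathcal M$, $t\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $g\in\mathcal G$ and all $\mathcal J$ with $|\mathcal J|\ge e^{-t}|\mathcal I|$,
$$L(\mu_{\mathcal J},g)\le W(\mu^*)+2b(\mu^*)+2R_m(\mathcal F^g)+3\sqrt{\frac{t+\log(1/\delta)}{m}}+\frac1n.$$

*Proof Sketch.* We follow the chain
$$L(\mu_I,g)\ \lesssim\ L_{I^c}(\mu_I,g)+b(\mu_I)\ \lesssim\ L_I(\mu_I,g)+b(\mu_I)\ \lesssim\ W(\mu^*)+2b(\mu^*).$$
The first step uses the rows of $\mu_I$, and the last uses the rows of $\mu^*$. The middle step uses the column of $g$. It holds on average over $I$ for *every* sample, so it needs no union bound over $g$. Appendix B gives the full proof. $\blacksquare$

The case $t=0$ is the guarantee for $\hat\mu$. Against a deviation $g$, it involves only the column of $g$ and the rows of the benchmark.

**Corollary 4.2.** Let $\epsilon_n=\sqrt{(d+k+\log(1/\delta))/n}$. Under Assumption 2.1, with probability at least $1-\delta$,
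$$W(\hat\mu)\le W(\mu^*)+O(\epsilon_n).$$
If all rows have dimension at most $k$, then running the algorithm for each player with the mixed menu gives, with the same probability,
$$\mathrm{Gap}(\hat\mu,\hat\nu)\le\inf_{\mu,\nu}\mathrm{Gap}(\mu,\nu)+O(\epsilon_n).$$

*Proof.* The first claim is Theorem 4.1 with $t=0$, together with (F3). For the second, fix a pair within $1/n$ of the infimum. Apply the first claim to $\ell$, and again to $1-\ell$ with the players exchanged, each time with $\delta/2$. Add the two bounds. $\blacksquare$

Theorem 3.1 shows that a mixture needs exponentially many members in $d$. An exponential number of splits also suffices.

**Proposition 4.3.** Suppose Assumption 2.1 holds. Let $\epsilon\in(0,1)$ and $K=e(d+1)(2e/\epsilon)^d$. Average $\mu_I$ over $B\ge2(nK+\log(1/\delta))/\epsilon^2$ independent uniform splits. With probability at least $1-2\delta$, the result has worst-case risk at most $W(\mu^*)+O(\epsilon_n)+3\epsilon$.

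### 4.2 Bernstein-type Algorithm with a Square-Root Penalty

For binary games the rate improves when the benchmark has small risk. The variance of a loss is then bounded by the risk we want to control. Working with square roots resolves this self-bounding relation directly.

Let $\beta(\mathcal F)=\sqrt{8\log(2\Pi(\mathcal F))/m}$. **Algorithm 2** is Algorithm 1 with step 1 replaced by
$$h_I\in\arg\min_{h\in\mathcal H}\Big\{\sup_g\sqrt{L_I(h,g)}+\beta(\mathcal F_h)\Big\},$$
with ties broken in a fixed order. The minimum exists because the objective takes finitely many values.

**Theorem 4.4.** Fix a binary game and $h^*\in\mathcal H$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies, for all $g$,
$$\sqrt{L(\hat\mu,g)}\le\sqrt{W(h^*)}+2\beta(\mathcal F_{h^*})+\beta(\mathcal F^g)+2\sqrt{8\log(4/\delta)/m}.$$
In particular, if Assumption 2.1 holds for $h^*$ and $n\ge s=d+k$, then
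$$W(\hat\mu)\le W(h^*)+O\big(\sqrt{W(h^*)\kappa}+\kappa\big),\qquad\kappa=\frac{s\log(en/s)+\log(1/\delta)}n.$$

*Proof Sketch.* We repeat the three comparisons for the square roots of the risks. Minkowski's inequality then averages them over $I$. Appendix C gives the full proof. $\blacksquare$

### 4.3 Minimax Optimal Rates and Approximation Factors

**Theorem 4.5.** Let $s=d+k$ and $n\ge3s$. Consider binary games whose columns have dimension at most $d$ and whose rows have dimension at most $k$. For the hardest such game, the minimax value of $\mathbb EW(\hat\mu)-\inf_\mu W(\mu)$ is $\Theta(\sqrt{s/n})$. If $D$ is restricted so that some $h^*$ has $W(h^*)=0$, it is $\Theta(\frac sn\log\frac ns)$.

*Proof.* Neither algorithm uses $\delta$, so the tail bounds of Corollary 4.2 and Theorem 4.4 can be integrated. Theorem 3.3 gives the matching lower bounds. $\blacksquare$

We now return to transformation problems.

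**Theorem 4.6.** Let $\mathrm{vc}(\mathcal H)\le d$, and let $h^*\in\mathcal H$ satisfy $\mathrm{vc}(h^*\circ\mathcal T)\le k$. Each of the following can be attained with probability at least $1-\delta$, without knowing $h^*$ or $k$.

(a) A randomized predictor with $W\le W(h^*)+O(\epsilon_n)$.

(b) A deterministic predictor with $W\le2W(h^*)+O(\epsilon_n)$.

(c) If $\mathcal H$ has finite Littlestone dimension $d_L$, a deterministic predictor with
$$W\le W(h^*)+O\Big(\sqrt{\frac{d_L\log n+k+\log(1/\delta)}{n}}\Big).$$

The proof is in Appendix D. None of these bounds involves $\mathrm{vc}(\mathcal H\circ\mathcal T)$. By Theorem 3.3(a), the dependence on $d$, $k$ and $n$ in (a) is optimal. By Theorem 3.2, the factor 2 in (b) is optimal for every VC class to which (c) does not apply.

## 5 Conclusion

A statistical zero-sum game can be solved at the sum of the sample costs of its two best-response problems, as measured by VC dimension. For one player's guarantee, pessimism reduces the opponent's share to the cost at the benchmark. The complexity of the joint class plays no role, provided the learner may randomize.

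Our results are statistical. They assume that the penalties are known and that the empirical games can be solved. Two questions remain. One is whether the factor $\log n$ in Theorem 4.6(c) is needed. The other is whether unilateral complexity suffices for correlated equilibria of general-sum games, where the payoff of the recommended profile can itself be overfitted.

## Appendix A: Proofs in Section 3

### Proof of Theorem 3.3(a)

We prove the bounds $\frac1{16}\sqrt{d/n}$ and $\frac1{72}\sqrt{k/n}$ on separate problems. The claim follows because $\max(d,k)\ge s/2$.

*Dependence on $d$.* This is Assouad's argument. Let $\mathcal T$ contain only the identity, and let $\mathcal H$ contain all labelings of $[d]$. Let $x$ be uniform, and let $\Pr(y=1\mid x=j)=\frac12+\tau_j\gamma$, where the $\tau_j$ are independent uniform signs and $\gamma=\frac18\sqrt{d/n}$.

The excess risk is $2\gamma/d$ times the sum over $j$ of the probability of predicting the less likely label at $j$. Flipping one sign changes the law of $S$ by KL divergence at most $22n\gamma^2/d<1/2$, and hence by total variation at most $1/2$. So each probability in the sum is at least $1/4$ on average. The excess risk is at least $\gamma/2$.

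*Dependence on $k$.* Let $N=2^{k-1}$ and $\gamma=\sqrt{\log(1+N/4)/(16n)}$. Since $k/5\le\log(1+N/4)\le k$, we have $\sqrt{k/(80n)}\le\gamma\le1/4$.

The domain consists of two special points $\bot$ and $c$, together with the triples $(y,w,\omega)$, where $y,w\in\{0,1\}$ and $\omega\in\{0,1\}^{\{0,1\}\times[N]}$. A triple has label $y$. For $a\in\{0,1\}$, the hypothesis $h_a$ predicts $y$ on triples, $0$ on $\bot$ and $a$ on $c$.

For $(a',j)\in\{0,1\}\times[N]$, the map $T_{a',j}$ sends a triple to $c$ if $w=1$ and $y=a'$. It sends a triple to $\bot$ if $w=0$ and $\omega_{a',j}=1$. It fixes all other points. There are two hypotheses and $2^k$ maps, so the dimension bounds hold.

Under $D_{a,i}$, all coordinates of the triple are independent bits. We set $\Pr(w=1)=\gamma$ and $\Pr(\omega_{a,i}=1)=\frac12+2\gamma$, and all other bits are fair. Let $D_0$ be the same distribution with $\omega_{a,i}$ also fair.

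Suppose a predictor outputs a label other than $a'$ at $c$ with probability $p_{a'}$. Its error under $T_{a',j}$ is at least
$$\tfrac\gamma2\,p_{a'}+\tfrac{1-\gamma}2\Pr(\omega_{a',j}=1),$$
with equality for $h_0$ and $h_1$. Under $D_{a,i}$ this gives $W(h_a)=(1-\gamma)(\frac14+\gamma)$. The map $T_{a,i}$ then shows that the predictor's excess risk is at least $\gamma p_a/2$.

Let $Q_a=\frac1N\sum_iD_{a,i}^n$. Under $D_0^n$, the $N$ likelihood ratios are independent with mean one. Therefore
$$\chi^2(Q_a\,\|\,D_0^n)=\frac{(1+16\gamma^2)^n-1}{N}\le\frac14.$$
So each $Q_a$ is within total variation $1/4$ of $D_0^n$, and $\mathrm{TV}(Q_0,Q_1)\le1/2$. The prediction at $c$ is a test for $a$, so $\mathbb Ep_a\ge1/4$ when $(a,i)$ is uniform. The excess risk is at least $\gamma/8\ge\frac1{72}\sqrt{k/n}$. $\blacksquare$

### Proof of Theorem 3.3(b)

Let $q=\max(d,k)$, $r=n/q\ge3$ and $M=\lceil4n/\log r\rceil\le5n/\log r$. In both games below, $D$ is uniform on $M$ points. Let $V$ count those that are missing from $S$. Then
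$$\mathbb EV\ge Me^{-2n/M}\ge\frac{4q\sqrt r}{\log r}\ge5q.$$
The events of being missed are negatively correlated, so $\mathrm{Var}\,V\le\mathbb EV$. Chebyshev's inequality gives $\Pr(V\ge q)\ge1/2$.

We show that $\mathbb E[W(\hat\mu)\mid S]\ge q/(2M)$ whenever $V\ge q$. This yields
$$\mathbb EW(\hat\mu)\ge\frac q{4M}\ge\frac s{40n}\log\frac ns.$$

*First game ($q=k$).* Let $\mathcal Z=[M+2M^2]$. The learner picks an $M$-subset $P$, the opponent picks a $k$-subset $E$, and
$$\ell(P,E,z)=\mathbf 1[P\cap E=\emptyset]\,\mathbf 1[z\in E].$$
Columns have at most two members, and rows have dimension at most $k$. Let $D$ be uniform on a uniformly random $P^*$, so that $W(P^*)=0$.

Given $S$, the set $Q=P^*\setminus S$ is a uniform $V$-subset of the unseen points. Any fixed $P$ meets $Q$ with probability at most $M^2/(2M^2)=1/2$. Choosing $E\subseteq Q$ gives
$$W(\hat\mu)\ge\frac kM\,\hat\mu\{P:P\cap Q=\emptyset\},$$
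and the claim follows by taking conditional expectations.

*Second game ($q=d$).* This is the coupon-collector bound for proper learning (Auer and Ortner, 2007; Bousquet et al., 2020). Let $\mathcal Z=[M+d]$ and give the opponent a single action. The learner picks a $d$-subset $E$ and pays $\mathbf 1[z\in E]$. Let $D$ be uniform on the complement of a uniformly random $d$-subset $E^*$, so that $W(E^*)=0$.

Given $S$, the set $E^*$ is a uniform $d$-subset of $V+d\ge2d$ unseen points. Hence every $E$ has conditional expected risk $\mathbb E[\,|E\setminus E^*|\mid S]/M\ge d/(2M)$. $\blacksquare$

## Appendix B: Proofs in Section 4.1

The errors in the three comparisons are
$$X_I=\sup_g(L-L_{I^c})(\mu_I,g)-b(\mu_I),$$
$$Y_I(g)=\sup_h(L_{I^c}-L_I)(h,g),$$
$$Z_I=\sup_g(L_I-L)(\mu^*,g)-b(\mu^*).$$

**Lemma B.1** (Pessimism). For every $S$, $I$ and $g$,
$$L(\mu_I,g)\le W(\mu^*)+2b(\mu^*)+\tfrac1n+X_I+Y_I(g)+Z_I.$$

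*Proof.* We use, in order, the definition of $X_I$, linearity in $\mu_I$, the choice of $\mu_I$, and the definition of $Z_I$:
$$\begin{aligned}L(\mu_I,g)&\le L_{I^c}(\mu_I,g)+b(\mu_I)+X_I\\&\le L_I(\mu_I,g)+b(\mu_I)+X_I+Y_I(g)\\&\le\sup_{g'}L_I(\mu^*,g')+b(\mu^*)+\tfrac1n+X_I+Y_I(g)\\&\le W(\mu^*)+2b(\mu^*)+\tfrac1n+X_I+Y_I(g)+Z_I.\qquad\blacksquare\end{aligned}$$

**Lemma B.2** (Rows). For every fixed $I$ and $\lambda>0$,
$$\mathbb E_S\,e^{\lambda(X_I+Z_I)}\le e^{\lambda^2/(4m)}.$$

*Proof.* Condition on $S_I$. This fixes $\mu_I$ and $Z_I$, and leaves $S_{I^c}$ i.i.d. We have
$$\sup_g(L-L_{I^c})(\mu_I,g)\le\mathbb E_{h\sim\mu_I}\sup_g(L-L_{I^c})(h,g).$$
So (F1) gives $\mathbb E[X_I\mid S_I]\le0$. Changing one held-out example changes $X_I$ by at most $1/m$. Hence (F2) gives $\mathbb E[e^{\lambda X_I}\mid S_I]\le e^{\lambda^2/(8m)}$.

Since $\mu^*$ does not depend on $S$, the same argument gives $\mathbb Ee^{\lambda Z_I}\le e^{\lambda^2/(8m)}$. The tower rule combines the two bounds. $\blacksquare$

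**Lemma B.3** (Columns). For every fixed $S$, every $g$ and every $\lambda>0$,
$$\mathbb E_IY_I(g)\le2R_m(\mathcal F^g),\qquad\mathbb E_I\,e^{\lambda(Y_I(g)-2R_m(\mathcal F^g))}\le e^{\lambda^2/(2m)}.$$

*Proof.* Arrange $[n]$ uniformly at random into pairs $(i_j,i_j')_{j\le m}$. Let independent uniform signs $\sigma_j$ decide which member of each pair goes to $I^c$. The resulting $I$ is uniform on $\mathcal I$, and
$$Y_I(g)=\sup_{f\in\mathcal F^g}\frac1m\sum_j\sigma_j\big(f(z_{i_j})-f(z_{i'_j})\big).$$
Condition on the pairs. Splitting the supremum in two shows that its mean is at most $2R_m(\mathcal F^g)$. Flipping one sign changes it by at most $2/m$. Apply (F2), and then average over the pairs. $\blacksquare$

### Proof of Theorem 4.1

Let $|\mathcal J|\ge e^{-t}|\mathcal I|$. For any numbers $v_I$ and any $\lambda>0$, Jensen's inequality gives
$$\frac1{|\mathcal J|}\sum_{I\in\mathcal J}v_I\le\frac{t+\log\mathbb E_Ie^{\lambda v_I}}{\lambda}.\tag{1}$$

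Put $\iota=t+\log(1/\delta)$ and $\lambda=2\sqrt{m\iota}$. By Lemma B.2 and Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_Ie^{\lambda(X_I+Z_I)}\le e^{\lambda^2/(4m)}/\delta.$$
This event involves neither $g$ nor $\mathcal J$. On it, (1) bounds the average of $X_I+Z_I$ over every admissible $\mathcal J$ by
$$\frac\iota\lambda+\frac\lambda{4m}=\sqrt{\frac\iota m}.$$

For every sample and every $g$, Lemma B.3 and (1) bound the average of $Y_I(g)$ over $\mathcal J$ by
$$2R_m(\mathcal F^g)+\inf_{\lambda>0}\Big(\frac t\lambda+\frac\lambda{2m}\Big)=2R_m(\mathcal F^g)+\sqrt{\frac{2t}m}.$$
Now average Lemma B.1 over $\mathcal J$ and use $1+\sqrt2<3$. $\blacksquare$

### Proof of Proposition 4.3

The sampled splits are independent of $S$. By Jensen's inequality, the average of $X_I+Z_I$ over them satisfies the bound of Lemma B.2. So this average is at most $\sqrt{\log(1/\delta)/m}$ with probability at least $1-\delta$.

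Now fix $S$. For a nonempty set $\mathcal N\subseteq\{0,1\}^n$ with at most $K$ members, let
$$Y_I(\mathcal N)=\max_{f\in\mathcal N}(L_{I^c}-L_I)f\in[-1,1].$$
There are at most $2^{nK}$ such sets. By Hoeffding's inequality and a union bound, the sampled average of $Y_I(\mathcal N)$ is at most $\mathbb E_IY_I(\mathcal N)+\epsilon$ for all of them, except with probability $2^{nK}e^{-B\epsilon^2/2}\le\delta$.

By (F4), the restriction of each column to $S$ contains an $\epsilon$-cover $\mathcal N_g$ with at most $K$ members. It satisfies
$$Y_I(\mathcal N_g)\le Y_I(g)\le Y_I(\mathcal N_g)+2\epsilon.$$
With Lemma B.3, the sampled average of $Y_I(g)$ is therefore at most $2R_m(\mathcal F^g)+3\epsilon$ for all $g$. Averaging Lemma B.1 and applying (F3) finishes the proof. $\blacksquare$

## Appendix C: Proofs in Section 4.2

For a binary class $\mathcal F$, define
$$\Psi_I(\mathcal F)=\sup_f\big|\sqrt{L_{I^c}f}-\sqrt{L_If}\big|,\qquad\Phi_I(\mathcal F)=\sup_f\big|\sqrt{Lf}-\sqrt{L_If}\big|.$$
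The next lemma is a moment form of the classical relative deviation bounds.

**Lemma C.1** (Concentration). For every fixed $S$,
$$\mathbb E_I\,e^{m\Psi_I^2/4}\le\sqrt2\,\Pi(\mathcal F).$$
For every fixed $I$,
$$\mathbb E_S\,e^{m\Phi_I^2/8}\le2\,\Pi(\mathcal F).$$

*Proof.* Use the pairs and signs of Lemma B.3. The zero pattern has no deviation. For a pattern $f$ with $q\ge1$ ones, the inequality $|\sqrt a-\sqrt{a'}|\le|a-a'|/\sqrt{a+a'}$ gives
$$\big|\sqrt{L_{I^c}f}-\sqrt{L_If}\big|\le|V_f|,\qquad V_f=\frac1{\sqrt{qm}}\sum_j\sigma_j\big(f(z_{i_j})-f(z_{i_j'})\big).$$
At most $q$ of the differences are nonzero, so $\mathbb E_\sigma e^{\lambda V_f}\le e^{\lambda^2/(2m)}$ for all real $\lambda$. With $\xi$ a standard normal variable,
$$\mathbb E_\sigma e^{mV_f^2/4}=\mathbb E_\xi\mathbb E_\sigma e^{\xi\sqrt{m/2}\,V_f}\le\mathbb E_\xi e^{\xi^2/4}=\sqrt2.$$
Summing over patterns proves the first claim.

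By exchangeability, the same bound holds for $\mathbb E_Se^{m\Psi_I^2/4}$ with $I$ fixed. For each $f$ with $Lf>0$,
$$\mathbb E\big(\sqrt{L_{I^c}f}-\sqrt{Lf}\big)^2\le\frac{\mathrm{Var}(L_{I^c}f)}{Lf}\le\frac1m,$$
and the left side is zero if $Lf=0$. The triangle inequality then gives $\Phi_I\le m^{-1/2}+\mathbb E[\Psi_I\mid S_I]$. Hence $\Phi_I^2\le2/m+2\,\mathbb E[\Psi_I^2\mid S_I]$. By Jensen's inequality,
$$\mathbb Ee^{m\Phi_I^2/8}\le e^{1/4}\sqrt2\,\Pi(\mathcal F)\le2\,\Pi(\mathcal F).\qquad\blacksquare$$

### Proof of Theorem 4.4

Define
$$X'_I=\big(\Phi_{I^c}(\mathcal F_{h_I})-\beta(\mathcal F_{h_I})\big)_+,\qquad Z'_I=\big(\Phi_I(\mathcal F_{h^*})-\beta(\mathcal F_{h^*})\big)_+.$$
As in Lemma B.1,
$$\begin{aligned}\sqrt{L(h_I,g)}&\le\sqrt{L_I(h_I,g)}+\beta(\mathcal F_{h_I})+X_I'+\Psi_I(\mathcal F^g)\\&\le\sup_{g'}\sqrt{L_I(h^*,g')}+\beta(\mathcal F_{h^*})+X_I'+\Psi_I(\mathcal F^g)\\&\le\sqrt{W(h^*)}+2\beta(\mathcal F_{h^*})+X_I'+\Psi_I(\mathcal F^g)+Z_I'.\end{aligned}\tag{2}$$

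For $\Phi,\beta\ge0$ we have $(\Phi-\beta)_+^2\le(\Phi^2-\beta^2)_+$. Therefore
$$e^{mX_I'^2/8}\le1+\frac{e^{m\Phi_{I^c}(\mathcal F_{h_I})^2/8}}{2\Pi(\mathcal F_{h_I})}.$$
Conditioning on $S_I$ fixes $h_I$, so Lemma C.1 gives $\mathbb E_Se^{mX_I'^2/8}\le2$. The same bound holds for $Z'_I$.

By Jensen's and Markov's inequalities, with probability at least $1-\delta$, both $\mathbb E_IX_I'^2$ and $\mathbb E_IZ_I'^2$ are at most $8\log(4/\delta)/m$. For every sample and every $g$, Lemma C.1 and Jensen's inequality also give $\mathbb E_I\Psi_I(\mathcal F^g)^2\le\beta(\mathcal F^g)^2$.

Take the $L^2$ norm of (2) over $I$. The left side becomes $\sqrt{L(\hat\mu,g)}$, and Minkowski's inequality gives the first claim. Under Assumption 2.1, (F3) shows that the error terms sum to $O(\sqrt\kappa)$. Squaring gives the second claim. $\blacksquare$

## Appendix D: Proofs in Section 4.3

### Proof of Theorem 4.6

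Run Algorithm 1 with $\mathcal M=\mathcal H$, and write $h_I$ for its solutions. Part (a) is Corollary 4.2.

For (b), let $f$ be the majority vote of the $h_I$. Whenever $f$ errs on a transformed example, at least half of the $h_I$ err on it. So $W(f)\le2W(\hat\mu)$.

For (c), we find a large set of splits whose hypotheses nearly agree at every point. This is the construction of good sets by Malliaris and Shelah (2014). Start with $\mathcal V=\mathcal H$ and maintain $\mathcal J=\{I:h_I\in\mathcal V\}$.

Suppose some $x$ receives each label from at least a $1/n$ fraction of $(h_I)_{I\in\mathcal J}$. By the definition of Littlestone dimension, one of the two nonempty classes $\{h\in\mathcal V:h(x)=y\}$ has smaller dimension than $\mathcal V$. Replace $\mathcal V$ by that class and repeat.

The process stops within $d_L$ steps, and each step keeps at least a $1/n$ fraction of $\mathcal J$. At the end, $|\mathcal J|\ge n^{-d_L}|\mathcal I|$. Let $f$ be the majority vote over $\mathcal J$. At every point, $f$ disagrees with less than a $1/n$ fraction of these hypotheses. Hence
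$$W(f)\le W(\mu_{\mathcal J})+\frac1n.$$

Theorem 4.1 holds for all large $\mathcal J$ simultaneously, so it applies to this data-dependent set with $t=d_L\log n$. Since $\mathrm{vc}(\mathcal H)\le d_L$, (F3) gives the stated bound. $\blacksquare$
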